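# Which Equivariance Does Link Prediction Need? A Dichotomy for Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign equivariant networks were proposed for link prediction because invariant node embeddings cannot separate automorphic nodes. Most graphs have no automorphisms, so this argument does not say whether equivariance is needed on them, or under which group. We answer both questions for every balanced stochastic block model and every compact Lie group $K$ of ambiguities. Consider weighted graphs that fit the model and are far from having any automorphism. The dimension per node that a continuous $K$-equivariant embedding needs on these graphs is either bounded or $\Theta(n^2)$, with no restriction on the architecture or decoder. It is bounded exactly when the symmetry group $G$ of the model admits a map of classifying spaces $BG\to BK$ that is not null-homotopic on any subgroup of prime order. For finite $K$, this means that $G$ embeds in $K$. Thus two exchangeable communities need $\Theta(n^2)$ sign invariant coordinates but only one sign equivariant coordinate, and no sign group helps with three. For changes of basis the criterion is strictly weaker than being a subgroup: $\mathrm O(10)$ suffices for twelve exchangeable communities. We also determine the tradeoff between dimension and error, and show that failures lie near almost every sample from the model.

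## 1 Introduction

Many link predictors work in two stages. An encoder assigns a vector to each node in one pass over the graph, and a decoder scores a pair of nodes from their two vectors. If the encoder is an ordinary permutation equivariant function of the graph, then automorphic nodes receive the same vector and the decoder confuses them [Srinivasan and Ribeiro, 2020; Zhang et al., 2021]. Lim et al. [2023b] found an economical remedy. They let the embedding keep the sign ambiguity of the eigenvectors from which it is computed, and they remove that ambiguity only in the decoder.

Their argument rests on exact automorphisms, which a dense random graph almost never has. On a graph without automorphisms, a sufficiently expressive invariant encoder can give every node its own name. One might therefore expect the advantage of sign equivariance to vanish as architectures improve. It is also unclear whether signs are the right group, or just the group that eigenvectors happen to supply. Lim et al. list basis equivariance and stability among their open directions.

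Our first contribution is to show that the advantage survives, and is as large as it could be. We assume only that the encoder is continuous in the edge weights. To predict all links in a two-community graph on $n$ nodes, an invariant encoder must store $\Theta(n^2)$ numbers *at each node*, even if every input is far from having an automorphism. One sign equivariant number suffices. The cause is topological: any smaller invariant encoder treats two nodes of some asymmetric graph exactly as if they were automorphic.

Our second and main contribution is a characterization of all groups that avoid this cost. For every block model and every compact Lie group, the required dimension is either bounded or quadratic, and we give the exact criterion (Theorem 1). For models with simple spectrum, a group works if and only if it contains the sign symmetries of the model. For $q\ge3$ exchangeable communities, no number of signs works. The size of the orthogonal group needed in that case depends on the prime factorization of $q$.

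### 1.1 Background

**Graphs.** Let $\mathcal A_n$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$ and zero diagonal. A permutation $\pi\in S_n$ acts by $(\pi A)_{\pi(i)\pi(j)}=A_{ij}$. We call $A$ *$\delta$-asymmetric* if
$$\|\pi A-A\|_F^2\ \ge\ \delta n\cdot\#\{i:\pi(i)\ne i\}\qquad\text{for all }\pi\in S_n .$$
This is a weighted form of the robust self-ordering of Goldreich and Wigderson [2021].

**Block models.** Fix $q\geq2$ and a symmetric matrix $W\in(0,1)^{q\times q}$ with distinct rows. Its *symmetry group* is
$$G=\{g\in S_q:\ W_{ga,gb}=W_{ab}\text{ for all }a,b\}.$$
The communities are *exchangeable* if $G=S_q$. Throughout, $n=qm$ is a large multiple of $q|G|$. A *labeling* is a map $c:[n]\to[q]$ whose classes all have size $m$. Put $M^c_{ij}=W_{c(i)c(j)}$. The stochastic block model includes each edge $ij$ independently with probability $M^c_{ij}$.

**Classifying spaces.** For a compact Lie group $K$, possibly finite, $BK=EK/K$ is the quotient of a contractible free $K$-space. Homotopy classes of maps into $BK$ classify principal $K$-bundles. A homomorphism $G\to K$ induces a map $BG\to BK$, but not every map arises in this way.

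## 2 Equivariant Node Embeddings for Link Prediction

### 2.1 Link Prediction without Automorphisms

We say that a labeling $c$ *fits* $A$ if
$$\|A-M^c\|_{\rm op}\le\varepsilon n\qquad\text{and}\qquad\Big|\frac1m\sum_{j:\,c(j)=b}A_{ij}-W_{c(i)b}\Big|\le\varepsilon\quad\text{for all }i,b. \tag{1}$$
Let $\mathcal D_n\subset\mathcal A_n$ be the compact set of $\delta$-asymmetric graphs that some labeling fits. Here $\varepsilon>0$ is any constant small enough in terms of $W$, and $\delta>0$ is any constant small enough in terms of $W$ and $\varepsilon$.

**Lemma 1.** *The labelings that fit a graph in $\mathcal D_n$ form one $G$-orbit. A sample from the block model lies in $\mathcal D_n$ with probability $1-o(1)$.*

So the matrix of link probabilities $T(A)=M^c$ is well defined on $\mathcal D_n$. It is locally constant, because the closed sets fitted by different labelings are equal or disjoint. The task is to recover $T(A)$. This task is statistically easy, and no input has automorphic nodes.

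### 2.2 Encoders and Decoders

A sign equivariant network receives a graph together with a choice of eigenvectors, and its output changes predictably with that choice. We call such a choice a *frame*, and allow any group of ambiguities.

**Definition 1.** Let $K$ be a compact Lie group and let $\mathcal D\subseteq\mathcal A_n$ be $S_n$-invariant. A *$K$-equivariant encoder of dimension $d$* on $\mathcal D$ consists of:

- a principal $K$-bundle $F\to\mathcal D$ of frames, with a continuous action of $S_n$ that covers the action on $\mathcal D$ and commutes with $K$;
- a representation $\rho:K\to\mathrm O(d)$;
- continuous maps $z_1,\dots,z_n:F\to\mathbb R^d$ such that $z_{\pi(i)}(\pi\varphi k)=\rho(k)^{-1}z_i(\varphi)$ for all $\pi\in S_n$, $\varphi\in F$ and $k\in K$.

A *decoder* is any function $\mathrm{dec}:\mathbb R^d\times\mathbb R^d\to\mathbb R$.

When $K$ is trivial we call the encoder *invariant*. Such embeddings are also called structural. They include message passing networks, higher-order graph networks, and the stable encodings of Huang et al. [2024]. They also include SignNet and BasisNet [Lim et al., 2023a], provided the eigenspaces in use stay spectrally separated on $\mathcal D$. Under the same proviso, the networks of Lim et al. [2023b] have $K=\{\pm1\}^k$, and basis equivariant networks have $K=\prod_l\mathrm O(\mu_l)$. Frames may also come from learned operators, or from no operator at all.

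Let $d_K(n,\alpha)$ be the least dimension of a $K$-equivariant encoder on $\mathcal D_n$ for which some decoder satisfies
$$\#\{(i,j):\ i\ne j,\ \ \mathrm{dec}(z_i(\varphi),z_j(\varphi))\ne T(A)_{ij}\}\le\alpha n^2$$
for every $A\in\mathcal D_n$ and every frame $\varphi$ over $A$. Let $\gamma$ be the smallest gap between distinct entries of $W$. A decoder may round its output, so an approximation with error below $\gamma/2$ counts as correct.

Eigenvectors solve the task in small dimension. The following is a standard spectral estimate in the spirit of McSherry [2001].

**Proposition 1.** *Let $\mu_1,\dots,\mu_r$ be the multiplicities of the nonzero eigenvalues of $W$, and let $K=\prod_l\mathrm O(\mu_l)$. Rescaled eigenvectors of $A$ give $d_K(n,0)\le\operatorname{rank}W$. For two exchangeable communities, one sign equivariant coordinate suffices.*

### 2.3 Universality of Invariant Embeddings

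Without automorphisms, invariant embeddings can solve every link task if they are wide enough.

**Proposition 2.** *Let $\mathcal D\subset\mathcal A_n$ be a compact $S_n$-invariant set of graphs without nontrivial automorphisms. Let $T:\mathcal D\to\mathbb R^{n\times n}$ be continuous and permutation equivariant, let $\tau>0$, and let $s\ge0$ be an integer. There are an invariant encoder of dimension $2\lfloor\binom n2/(s+1)\rfloor+2$ and a continuous decoder with the following property. Every $A\in\mathcal D$ has a set of at most $s$ nodes such that $|\mathrm{dec}(z_i,z_j)-T(A)_{ij}|\le\tau$ for all $i,j$ outside that set.*

Thus equivariance can only help by saving dimension, and $O(n^2)$ is the most that there is to save.

## 3 Characterization of the Groups That Suffice

We now determine $d_K$ for every $W$ and $K$. Table 1 collects some consequences. All proofs are in the appendices.

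**Table 1.** The dimension $d_K(n,0)$. Whenever a stated condition fails, the dimension is $\Theta(n^2)$.

| Model | $G$ | Invariant | $K=\{\pm1\}^k$ | $K=\mathrm O(\mu)$ |
|---|---|---|---|---|
| Two exchangeable communities | $S_2$ | $\Theta(n^2)$ | bounded | bounded |
| Simple nonzero eigenvalues | $\{\pm1\}^r$, $r\ge1$ | $\Theta(n^2)$ | bounded iff $k\ge r$ | bounded iff $\mu\ge r$ |
| $q\ge3$ exchangeable, $q$ a prime power | $S_q$ | $\Theta(n^2)$ | $\Theta(n^2)$ | bounded iff $\mu\ge q-1$ |
| Twelve exchangeable communities | $S_{12}$ | $\Theta(n^2)$ | $\Theta(n^2)$ | bounded iff $\mu\ge10$ |

### 3.1 The Dichotomy

**Definition 2.** A *homotopy embedding* of $G$ in $K$ is a map $BG\to BK$ such that, for every subgroup $C\le G$ of prime order, the composite $BC\to BG\to BK$ is not null-homotopic.

**Theorem 1.** *Fix a block matrix $W$ with symmetry group $G$, and a compact Lie group $K$.*

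*(a) If $G$ has a homotopy embedding in $K$, then $d_K(n,0)$ is bounded independently of $n$. The decoder can be taken bilinear and $K$-invariant.*

*(b) Otherwise, uniformly for $0\le\alpha\le1/(2q^2)$,*
$$d_K(n,\alpha)=\Theta\!\left(\frac{n^2}{1+\alpha n}\right).$$

In case (b), exact prediction costs $\Theta(n^2)$ dimensions, and a small constant error rate still costs $\Theta(n)$. No group gives an intermediate growth rate.

**Why the dimension is large.** No graph in $\mathcal D_n$ is symmetric, but the family is. We build a highly connected family of dimension $\Omega(n^2)$ in $\mathcal D_n$ on which $G$ acts by moving communities. Its quotient approximates $BG$, so the frames give an approximate map $BG\to BK$. If there is no homotopy embedding, some element $h$ of prime order is invisible to all characteristic classes of this map. A Borsuk–Ulam argument then finds a graph on which $z_i=z_{hi}$, although $i$ and $hi$ lie in different communities.

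**Why the criterion is exact.** The communities of a graph span a vector space, and these spaces form a bundle pulled back from $BG$. Given a homotopy embedding, we embed this bundle in one associated with a fixed representation of $K$. We do so one prime at a time, using the Sullivan conjecture, and then combine the primes. The construction takes place over $BG$, so its dimension does not depend on $n$.

### 3.2 Sign Equivariance

**Corollary 1.** *Suppose that $K$ is finite or that $|G|$ is a prime power. Then $d_K(n,0)$ is bounded if and only if $G$ is isomorphic to a subgroup of $K$. In particular:*

- *Invariant encoders need dimension $\Theta(n^2)$ whenever $G$ is nontrivial.*
- *The sign group $\{\pm1\}^k$ gives bounded dimension if and only if $G\cong\{\pm1\}^r$ with $r\le k$.*
- *If the nonzero eigenvalues of $W$ are simple, then $G\cong\{\pm1\}^r$ for some $r$. A compact Lie group then gives bounded dimension if and only if it contains $\{\pm1\}^r$.*

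The last statement is a converse to the proposal of Lim et al. [2023b]. For these models, every group that works contains a sign group, whether or not the encoder uses eigenvectors. For finite $K$ the constants in our lower bound do not depend on $K$. Hence three exchangeable communities need dimension $\Theta(n^2)$ even if the number of signs grows with $n$.

### 3.3 Basis Equivariance

For $q$ exchangeable communities, spectral methods use an eigenspace of dimension $q-1$. Whether this is necessary depends on $q$.

**Corollary 2.** *Let $G=S_q$ and $K=\prod_l\mathrm O(\mu_l)$, and put $\mu=\max_l\mu_l$. Let $q'$ be the largest prime power not exceeding $q$.*

- *If $\mu<q'-1$, then $d_K(n,0)=\Theta(n^2)$.*
- *If $\mu\ge q-1$, then $d_K(n,0)$ is bounded.*
- *If $q$ is neither a prime power nor twice a prime power, then $\mu\ge q-2$ already gives bounded dimension.*

So the thresholds for eleven, twelve and thirteen communities are $\mu=10$, $10$ and $12$. The group $S_{12}$ has no faithful representation of dimension ten. Therefore homotopy embeddings cannot be replaced by subgroups in Theorem 1.

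### 3.4 Typical Graphs

Theorem 1 concerns the worst graph in $\mathcal D_n$. Failures also lie close to almost every sample. Let $\mathcal D_n^+$ be the larger set of graphs that satisfy the first inequality in (1) for some labeling. The encoder of Proposition 1 is defined on all of $\mathcal D_n^+$. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm.

**Theorem 2.** *Suppose that $G$ has no homotopy embedding in $K$. There is a constant $\kappa>0$ such that the following holds for every $K$-equivariant encoder on $\mathcal D_n^+$ of dimension $1\le d\le\kappa n/\log n$, and every decoder. Sample $A$ from the block model with labeling $c$. With probability $1-o(1)$, there is a graph $A'\in\mathcal D_n^+$ with*
$$\|A-A'\|_1=O\big(n^{3/2}\sqrt{d\log n}\big)$$
*on which at least $m(m-2)$ entries of $M^c$ are decoded incorrectly, in every frame.*

For $d=o(n/\log n)$, changing a vanishing fraction of the edge weight thus causes a constant error rate. Under any change of that size, the spectral encoder errs on only $o(n^2)$ entries (Appendix A.2).

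## 4 Related Work

**Structural and Positional Representations.** The obstruction from automorphic nodes is due to Srinivasan and Ribeiro [2020] and Zhang et al. [2021]. Lim et al. [2023b] extend it to sign and basis invariant networks. Wang et al. [2022] use orthogonally equivariant positional features for stable link prediction. Closest to our lower bound, Zhou et al. [2022] show that a fixed message passing network fails on large block models with isomorphic blocks. Keriven and Vaiter [2023] and Chung et al. [2024] prove related results on random graphs. These works study the large-graph limits of particular architectures. Our bound applies at each large $n$ to every continuous encoder, including those that separate all the nodes of a typical sample.

**Canonicalization and Continuity.** Hordan et al. [2025] obtain unique node identifiers from spectral networks under conditions on the eigenvectors. Hordan et al. [2026] give a complete canonicalization for graphs with simple spectrum. Dym et al. [2024] show that continuous canonicalization is often impossible, and restore continuity with weighted frames. Theorem 1 bounds the width needed by any method that restores continuity and produces invariant node embeddings. Syed et al. [2026] use the Borsuk–Ulam theorem to bound the latent dimension of set networks.

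**Topological Methods.** Our collision argument is a twisted form of the classical Borsuk–Ulam theorem for cyclic groups [Dold, 1983]. The covers in Proposition 2 adapt an idea of Ostrand [1965], and Theorem 2 uses the concentration method of Milman [1971]. Building bundles over $BG$ from subgroups of prime-power order is an established technique; see especially Jackowski and Oliver [1996]. The exceptional behavior outside prime powers goes back to Özaydin [1987], and the last part of Corollary 2 applies a theorem of Avvakumov and Kudrya [2021]. To our knowledge, the connection between maps of classifying spaces and the dimension of node embeddings is new.

## 5 Conclusion

The need for equivariant node embeddings comes from the symmetry of the model, and it persists when no graph in the domain is symmetric. For block models, a group of ambiguities either brings the dimension down to a constant or saves at most a constant factor over invariance. Homotopy embeddings decide which of these happens.

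**Limitations and Future Work.** Our lower bounds concern deterministic encoders that are continuous in the edge weights, and the hard inputs are weighted graphs. They do not cover discontinuous canonicalizations, random node features, or externally supplied node identifiers. We treat dense balanced models with a fixed number of communities; sparse models and continuous latent spaces remain open. Proposition 2 and Theorem 1(a) bound the dimension only. They give no bound on parameter counts or training cost, and we report no experiments.

## A Block Models

In this appendix, a *pair* is an unordered pair of distinct nodes. Let $\beta=\min_{a,b}\min(W_{ab},1-W_{ab})$.

### A.1 Proof of Lemma 1

We first show that a random graph with prescribed symmetries has no others, even approximately.

**Lemma 2.** *Let a fixed finite group $\Gamma$ act freely on $[n]$. Let $R$ be a random $0/1$ function on pairs that is constant on $\Gamma$-orbits and independent across orbits, with means in $[\beta,1-\beta]$. Put $\Delta(\pi)=\min_{g\in\Gamma}\#\{i:\pi(i)\ne gi\}$ and $\kappa_0=\beta/(40|\Gamma|)$. With probability $1-o(1)$, every $\pi\in S_n$ has at least $\kappa_0n\Delta(\pi)$ pairs $e$ with $R_e\ne R_{\pi e}$.*

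*Proof.* Fix $\pi$ with $\Delta=\Delta(\pi)\ge1$. The sets $\Omega_g=\{i:\pi(i)=gi\}$ are disjoint, so all but a largest one have size at most $n/2$. If $e=\{i,j\}$ and $\pi e\in\Gamma e$, then either $i$ and $j$ share a set $\Omega_g$, or $j\in\Gamma\pi(i)$. Hence each of the $\Delta$ nodes outside the largest set lies in at least $n/2-|\Gamma|-1$ pairs with $\pi e\notin\Gamma e$. For large $n$ there are at least $n\Delta/5$ such pairs.

Each such pair compares two different orbits, and each orbit occurs in at most $2|\Gamma|$ comparisons. We can therefore choose at least $n\Delta/(20|\Gamma|)$ comparisons that use disjoint orbits. They are independent, and each finds unequal values with probability at least $\beta$. By Chernoff's bound, the conclusion fails for $\pi$ with probability $e^{-\Omega(n\Delta)}$. At most $|\Gamma|n^{2\Delta}$ permutations have a given value of $\Delta$, so a union bound applies. ∎

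*Proof of Lemma 1.* If $c$ fits $A$, then so does $gc$ for each $g\in G$. Conversely, suppose that $c$ and $c'$ both fit, and put $I_{aa'}=c^{-1}(a)\cap c'^{-1}(a')$. Testing $M^c-M^{c'}$ on indicator vectors gives
$$|W_{ab}-W_{a'b'}|\sqrt{|I_{aa'}||I_{bb'}|}\le2\varepsilon n. \tag{2}$$
The matrix $(|I_{aa'}|/m)$ is doubly stochastic. By Birkhoff's theorem, some $g\in S_q$ has $|I_{a,ga}|\ge m/q!$ for all $a$. Then (2) gives $|W_{ab}-W_{ga,gb}|\le2\varepsilon q\cdot q!<\gamma$, so $g\in G$. Replacing $c'$ by $g^{-1}c'$, we may assume $g=1$.

For $a\ne a'$, choose $b=b'$ with $W_{ab}\ne W_{a'b}$. Then (2) gives $|I_{aa'}|=O(\varepsilon^2m)$. So the averages in (1) for $c$ and for $c'$ differ by $O(\varepsilon^2)$. It follows that rows $c(i)$ and $c'(i)$ of $W$ differ entrywise by at most $2\varepsilon+O(\varepsilon^2)<\gamma$. These rows are therefore equal, and $c=c'$.

For a symmetric matrix with independent entries in $[0,1]$ above the diagonal, Hoeffding's inequality and a net of the sphere give
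$$\Pr(\|A-\mathbb EA\|_{\rm op}>u)\le2\cdot9^ne^{-\Omega(u^2)}. \tag{3}$$
So a sample satisfies the first condition in (1) with probability $1-o(1)$. Hoeffding's inequality gives the second condition, and Lemma 2 with $\Gamma$ trivial gives $\delta$-asymmetry. ∎

### A.2 Proof of Proposition 1

Write $M=M^c$. Its nonzero eigenvalues are $m\lambda_l$, where the $\lambda_l$ are those of $W$. By Weyl's inequality, $A$ has exactly $\mu_l$ eigenvalues within $\varepsilon n$ of $m\lambda_l$. Let $P_l$ be their spectral projector, which is continuous in $A$. A frame is a choice of orthonormal basis $V_l$ for the range of each $P_l$. Let $z_i^l$ be row $i$ of $|A|^{1/2}V_l$. This is a $K$-equivariant encoder, and
$$\operatorname{sign}(\lambda_l)\langle z_i^l,z_j^l\rangle=(AP_l)_{ij}=A_iJ_l(A)A_j^\top .$$
Here $A_i$ is row $i$ of $A$, and $J_l(A)$ inverts $A$ on the range of $P_l$ and vanishes on its orthogonal complement.

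Cauchy's formula on a circle of radius $\Theta(n)$ around $m\lambda_l$ gives $\|J_l(A)-J_l(M)\|_{\rm op}=O(\varepsilon/n)$. Let $\Pi$ be the projector onto vectors that are constant on communities. Then $J_l(M)=\Pi J_l(M)\Pi$ has norm $O(1/n)$. Also $\|A_i\|\le\sqrt n$, and $\|A_i\Pi-M_i\|\le\varepsilon\sqrt n$ by (1). Therefore
$$(AP_l)_{ij}=(MJ_l(M)M)_{ij}+O(\varepsilon).$$
Summing over $l$ gives $M_{ij}+O(\varepsilon)$, which rounds correctly. For two exchangeable communities, the term with $\lambda_l=W_{11}-W_{12}$ alone equals $\pm\lambda_l/2+O(\varepsilon)$. Its sign determines whether $c(i)=c(j)$. ∎

For the remark after Theorem 2, suppose that $A$ is a sample and $\|A'-A\|_1=o(n^2)$. By (3), $\|A'-M\|_{\rm op}=o(n)$ with probability $1-o(1)$. The matrix $A'\sum_lP_l(A')-M$ then has operator norm $o(n)$ and rank at most $2q$. Its squared Frobenius norm is $o(n^2)$, so only $o(n^2)$ entries round incorrectly.

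### A.3 A Symmetric Family of Asymmetric Graphs

Identify $[n]$ with $[q]\times G\times[m/|G|]$, and let $h\in G$ act by $h(a,g,t)=(ha,hg,t)$. This action is free and makes $G$ a subgroup of $S_n$. Let $c_0$ be the first coordinate. From now on $M=M^{c_0}$, which is $G$-invariant.

Let $E_N$ be the join of $N+1$ copies of $G$. Its points are formal convex combinations $x=\sum_{j=0}^Nt_jg_j$, and $G$ acts by multiplying every $g_j$ on the left. It is a free, $(N-1)$-connected $G$-complex. We take $EG=\bigcup_NE_N$. For each subgroup $C$, the inclusion $E_N/C\to EG/C=BC$ is $N$-connected.

**Lemma 3.** *For some $N=\Omega(n^2)$, there is a continuous $G$-equivariant map $E_N\to\mathcal D_n$ such that $c_0$ fits every graph in its image.*

*Proof.* At most $|G|n$ pairs have a nontrivial stabilizer. Let $e_1,\dots,e_L$ represent the free orbits of pairs, so that $L=\Omega(n^2)$. By the theorem of Kashin [1977], $\mathbb R^L$ has a subspace of dimension $\lfloor L/2\rfloor$ on which $\|w\|_1\ge\theta\sqrt L\|w\|_2$, where $\theta>0$ is an absolute constant. Take the largest $N$ with $(N+1)|G|\le L/2$. Choose orthonormal vectors $u_{j,g}$ in this subspace, for $0\le j\le N$ and $g\in G$.

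Put $u(x)=\sum_j\sqrt{t_j}\,u_{j,g_j}$. Let $y(x)$ be the vector $\frac{\theta\sqrt L}{4}u(x)$ with each coordinate clipped to $[-1,1]$. For $h\ne1$, the vectors $u(x)$ and $u(hx)$ are orthonormal, so $\|u(x)-u(hx)\|_1\ge\theta\sqrt{2L}$. At most $\theta^2L/8$ coordinates are clipped in one or the other. By Cauchy–Schwarz, these contribute at most $\theta\sqrt L/2$ to that norm. Hence
$$\|y(x)-y(hx)\|_1\ge\theta^2L/8,\qquad\text{so}\qquad\|y(x)-y(hx)\|_2=\Omega(n).$$
Define $S(x)_{ge_l}=y_l(g^{-1}x)$, and set $S(x)$ to zero on all other pairs. Then $S(hx)=hS(x)$, and $\|hS(x)-S(x)\|_F=\Omega(n)$ for $h\ne1$.

Fix an array $R$ that satisfies the conclusion of Lemma 2 for $\Gamma=G$. Put $\eta=\min(\varepsilon,\gamma,\beta)/4$, and define, off the diagonal,
$$A(x)=M+\eta R+\tfrac\eta4S(x).$$
This is a continuous equivariant map into $\mathcal A_n$, and $c_0$ fits its values for large $n$.

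It remains to check that $A=A(x)$ is $\delta$-asymmetric. If $R_e\ne R_{e'}$, then $|A_e-A_{e'}|\ge\eta/2$, whether or not $M_e=M_{e'}$. So
$$\|\pi A-A\|_F^2\ge\tfrac14\eta^2\kappa_0\,n\Delta(\pi). \tag{4}$$
If the identity attains the minimum defining $\Delta(\pi)$, this is the required bound. Otherwise some $h\ne1$ attains it. Then $\pi A$ and $hA$ differ in at most $2n\Delta(\pi)$ entries, so
$$\Omega(n)=\|hA-A\|_F\le\|\pi A-A\|_F+\sqrt{2n\Delta(\pi)}.$$
By (4), the right side is $O(\|\pi A-A\|_F)$. Thus $\|\pi A-A\|_F^2=\Omega(n^2)$, which again suffices. ∎

## B Lower Bounds

Throughout this appendix, assume that $G$ has no homotopy embedding in $K$.

### B.1 An Invisible Subgroup

**Lemma 4.** *There is an integer $N_*=N_*(G,K)$ with the following property. For every $N\ge N_*$ and every map $E_N/G\to BK$, there is a subgroup $C\le G$ of prime order $p$ such that $H^i(BK;\mathbb F_p)\to H^i(E_N/C;\mathbb F_p)$ is zero for all $i>0$. If $K$ is finite, one can take $N_*=2$.*

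*Proof.* By Venkov's theorem, the ring $H^*(BK;\mathbb F_p)$ is finitely generated [Quillen, 1971]. Choose $t\ge1$ so that it is generated in degrees at most $t$ for every prime $p$ dividing $|G|$. Let $X_j$ be the $j$th Postnikov stage of $BK$. For $j\ge t$, the map $BK\to X_j$ induces isomorphisms on cohomology in degrees at most $t$.

Each set of homotopy classes $[BG,X_j]$ is finite. Indeed, $[BG,X_1]$ consists of the conjugacy classes of homomorphisms $G\to\pi_0K$. The lifts of a given map from $X_{j-1}$ to $X_j$, if any exist, are classified by $H^j(G;\pi_jBK)$ with possibly twisted coefficients. This group is finite because $G$ is finite and $\pi_jBK$ is finitely generated.

For $j\ge t$, let $\mathcal S_j\subseteq[BG,X_j]$ consist of the following classes: for every subgroup $C$ of prime order $p$, the restriction to $BC$ is nonzero on $H^i(X_j;\mathbb F_p)$ for some $1\le i\le t$. These finite sets form an inverse system. If all of them were nonempty, there would be a compatible sequence of classes. By homotopy lifting, it would come from a map $BG\to\varprojlim X_j\simeq BK$. That map would be a homotopy embedding. Hence some $\mathcal S_j$ is empty, and we put $N_*=j+1$.

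For $N\ge N_*$, the pair $(BG,E_N/G)$ is $N$-connected, and $X_j$ has no homotopy groups in degrees $N$ and above. So the composite $E_N/G\to BK\to X_j$ extends over $BG$. The extension is not in $\mathcal S_j$. Therefore, for some $C$, all positive-degree generators of $H^*(BK;\mathbb F_p)$ vanish on $E_N/C$.

If $K$ is finite and $N\ge2$, the map is determined by a homomorphism from $\pi_1(E_N/G)=G$ to $K$. This homomorphism is not injective, so its kernel contains a subgroup $C$ of prime order. The map is null-homotopic on $E_N/C$. ∎

### B.2 Collisions without Automorphisms

**Proposition 3.** *Consider a $K$-equivariant encoder of dimension $d$ on a set $\mathcal D$, and a continuous $G$-equivariant map $\psi:E_N\to\mathcal D$ with $N\ge N_*$. Let $1\le s\le m$ satisfy $2sd|G|\le N$. Then there is $x\in E_N$ such that, in every frame over $\psi(x)$, every decoder gets at least $s(m-2)$ off-diagonal entries of $M$ wrong.*

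*Proof.* The group $G$ acts on the pullback $\psi^*F$, and it acts freely on the base. So $\psi^*F/G$ is a principal $K$-bundle over $E_N/G$. Apply Lemma 4 to its classifying map, and obtain $C=\langle h\rangle$ of prime order $p$. Let $\xi$ be the complex vector bundle of rank $d$ over $E_N/C$ associated with $\psi^*F/C$ and the complexification of $\rho$. Its Chern classes are pulled back from $BK$. Hence $c_k(\xi)=0$ modulo $p$ for every $k>0$.

Choose a community $a$ with $ha\ne a$, and a set $I$ of $s$ nodes in it. For $i\in I$ and a nontrivial character $\omega$ of $C$, define
$$\sigma_{i,\omega}(\varphi)=\sum_{g\in C}\omega(g)\,z_{gi}(\varphi)\in\mathbb C^d .$$
Equivariance gives $\sigma_{i,\omega}(g\varphi k)=\omega(g)\rho(k)^{-1}\sigma_{i,\omega}(\varphi)$ for $g\in C$ and $k\in K$. So $\sigma_{i,\omega}$ is a section of $\xi\otimes L_\omega$, where $L_\omega$ is the line bundle associated with $\omega$. Modulo $p$, its top Chern class is
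$$c_d(\xi\otimes L_\omega)=\sum_{k=0}^dc_k(\xi)\,c_1(L_\omega)^{d-k}=c_1(L_\omega)^d .$$

Each $c_1(L_\omega)$ is a nonzero multiple of the generator $v\in H^2(BC;\mathbb F_p)$, and no power of $v$ vanishes on $BC$. The top Chern class of $\bigoplus_{i,\omega}\xi\otimes L_\omega$ is therefore a nonzero multiple of $v^{sd(p-1)}$. Restriction from $BC$ to $E_N/C$ is injective in degrees at most $N$, and $2sd(p-1)\le N$. So this class is nonzero, and the sections $\sigma_{i,\omega}$ have a common zero $x$.

In every frame over $\psi(x)$, all nontrivial Fourier coefficients of $g\mapsto z_{gi}$ vanish. Thus $z_i=z_{hi}$ for all $i\in I$. Choose $b$ with $W_{ab}\ne W_{ha,b}$. For each $i\in I$ and each node $j\notin\{i,hi\}$ of community $b$, the decoder gives the same answer on $(i,j)$ and on $(hi,j)$. One of these two answers is wrong. This gives at least $s(m-2)$ distinct errors. ∎

### B.3 Proof of the Lower Bound in Theorem 1(b)

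Use the family from Lemma 3, on which $T=M$ and $N=\Omega(n^2)$. Let $s=\lfloor\alpha n^2/(m-2)\rfloor+1$. Since $\alpha n^2\le m^2/2$, we have $s\le m$ for large $n$. Also $s(m-2)>\alpha n^2$. By Proposition 3, an encoder with at most $\alpha n^2$ errors must satisfy $2sd|G|>N$. As $s=O(1+\alpha n)$, the bound follows. ∎

### B.4 Proof of Theorem 2

By permutation equivariance we may take $c=c_0$. Let $\mathcal B\subseteq\mathcal D_n^+$ be the set of graphs on which at least $m(m-2)$ entries of $M$ are wrong in every frame. Let $f(A)$ be the $\ell_1$ distance from $A$ to $\mathcal B$, with $f=n^2$ if $\mathcal B$ is empty. Put $N=2md|G|$.

We build a random equivariant family in which each member is nearly a sample from the model. Let $\Xi_0,\dots,\Xi_N$ be independent arrays of independent standard Gaussians, indexed by pairs. Let $\tau_e$ be the $M_e$-quantile of the standard Gaussian. For $x=\sum_jt_jg_j$, define
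$$\Xi(x)=\sum_j\sqrt{t_j}\;g_j\Xi_j,\qquad\psi(x)_e=\operatorname{clip}_{[0,1]}\big(n^2(\tau_e-\Xi(x)_e)\big).$$
The map $\psi$ is continuous and $G$-equivariant. For each fixed $x$, the array $\Xi(x)$ is standard Gaussian. So $A=\mathbf 1[\Xi(x)<\tau]$ is an exact sample from the model, and $\mathbb E\|\psi(x)-A\|_1\le1$.

There is a deterministic net of $n^{O(N)}$ points in $E_N$ that approximates each $\sqrt{t_j}$ to within $n^{-8}$, with the same elements $g_j$. With probability $1-o(1)$, all entries of all the $\Xi_j$ have magnitude at most $n$. In that event, every $\psi(x)$ is within $\ell_1$ distance $1$ of the value of $\psi$ at a net point.

At each net point, McDiarmid's inequality gives
$$\Pr\big(f(\psi(x))<\mathbb Ef(A)-1-u\big)\le e^{-u^2/n^2}.$$
By (3), we also have $\|\psi(x)-M\|_{\rm op}\le\varepsilon n/2$ except with probability $e^{-\Omega(n^2)}$. Take $u$ to be a large constant multiple of $n\sqrt{N\log n}$. Since $N\log n=O(\kappa n^2)$, both union bounds over the net succeed when $\kappa$ is small.

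Hence some realization of $\psi$ maps all of $E_N$ into $\mathcal D_n^+$ and satisfies $f(\psi(x))\ge\mathbb Ef(A)-u-2$ for every $x$. By Proposition 3 with $s=m$, its image meets $\mathcal B$. So $\mathcal B$ is nonempty and $\mathbb Ef(A)\le u+2$. Applying McDiarmid's inequality to the sample $A$ gives $f(A)\le2u+2$ with probability $1-o(1)$. Finally, $u=O(n^{3/2}\sqrt{d\log n})$. ∎

## C Upper Bounds

### C.1 Proof of Proposition 2

Put $\nu=\binom n2$ and $J=\lfloor\nu/(s+1)\rfloor+1$. All matrix norms in this proof are Frobenius norms. By compactness, there is $r>0$ such that:

- $\|\pi A-A\|>8r$ for all $A\in\mathcal D$ and $\pi\ne1$;
- graphs in $\mathcal D$ within distance $4r$ have values of $T$ that differ entrywise by at most $\tau$.

Choose finitely many rooted graphs $(A_k,i_k)\in\mathcal D\times[n]$ so that the functions
$$f_k(A,i)=\min\{\|A-\pi A_k\|:\ \pi(i_k)=i\}$$
satisfy $\min_kf_k<r$ everywhere. For given $A$ and $k$, at most one $\pi$ has $\|A-\pi A_k\|\le2r$. So at most one node has $f_k(A,i)\le2r$.

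Choose radii $r_{tk}\in(r,2r)$ for $t\in[J]$, such that no $A$ satisfies $\nu+1$ equations of the form $\|A-\pi_{tk}A_k\|=r_{tk}$ with distinct indices $(t,k)$. Almost every choice works. There are finitely many such systems, and the radii for which a given system is solvable lie in a Lipschitz image of $\mathbb R^\nu$ in $\mathbb R^{\nu+1}$, which has measure zero.

**The encoder.** Define
$$w_{tk}(A,i)=(r_{tk}-f_k(A,i))_+\prod_{l<k}(f_l(A,i)-r_{tl})_+,\qquad z_i=\Big(\sum_kw_{tk}(A,i)\,(1,k)\Big)_{t\in[J]}\in\mathbb R^{2J}.$$
This is a continuous invariant encoder. For each $t$, at most one weight $w_{tk}$ is nonzero, so all the weights can be read continuously from $z_i$.

If all weights vanish for some $t$, then the first $k$ with $f_k\le r_{tk}$ has $f_k=r_{tk}$. A node with $z_i=0$ thus accounts for $J$ equations, and different nodes account for different indices $(t,k)$. So at most $\nu/J<s+1$ nodes have $z_i=0$. Write $w_k(z_i)=\sum_tw_{tk}(A,i)$. By compactness, there is $\lambda>0$ such that every graph has at most $s$ nodes with $\sum_kw_k(z_i)<\lambda$. These are the exceptional nodes.

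**The decoder.** Say that $(A,i,j)$ has *type* $(k,l)$ if $f_k(A,i)<2r$ and $f_l(A,j)<2r$. Suppose that $(A',i',j')$ has the same type. Then there are permutations with $\sigma(i')=i$ and $\sigma'(j')=j$ such that both $\sigma A'$ and $\sigma'A'$ lie within $4r$ of $A$. Thus $\|\sigma A'-\sigma'A'\|<8r$, which forces $\sigma=\sigma'$. It follows that $|T(A)_{ij}-T(A')_{i'j'}|\le\tau$.

Let $T_{kl}$ be the target value of one triple of type $(k,l)$, or zero if there is none. Set
$$\mathrm{dec}(z,z')=\frac{\sum_{k,l}w_k(z)w_l(z')\,T_{kl}}{\max\big(\lambda^2,\ \sum_{k,l}w_k(z)w_l(z')\big)},$$
and extend it continuously from the compact set of embeddings. For two nonexceptional nodes, this is a convex combination of values within $\tau$ of the target. ∎

An invariant encoder is $K$-equivariant for every $K$, using the trivial bundle and the trivial representation. Take $\tau<\gamma/2$ and $s=\lfloor\alpha n/2\rfloor$. After rounding there are at most $2sn\le\alpha n^2$ errors. This proves the upper bound in Theorem 1(b).

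### C.2 Proof of Theorem 1(a)

We use three results from topology. The trivial group counts as having prime-power order.

- **(T1)** [Dwyer and Zabrodsky, 1987]. For a finite $p$-group $Q$ and a compact Lie group $K$, the natural map from conjugacy classes of homomorphisms $Q\to K$ to $[BQ,BK]$ is a bijection.
- **(T2)** The generalized Sullivan conjecture [Carlsson, 1991; Lannes, 1992]. For a finite $p$-group $Q$ and a finite $Q$-CW complex $Y$, the map $(Y^Q)^\wedge_p\to(Y^\wedge_p)^{hQ}$ is a weak equivalence. Here $(\cdot)^\wedge_p$ is Bousfield–Kan completion, and $Z^{hQ}$ is the space of sections of $EQ\times_QZ\to BQ$.
- **(T3)** [Leary and Nucinkis, 2010]. For every finite group $G$, there is a finite-dimensional contractible $G$-CW complex whose stabilizers all have prime-power order.

**Proposition 4.** *Let $\mathcal P\to BG$ be the principal $K$-bundle classified by a homotopy embedding. There are a finite-dimensional unitary representation $U$ of $K$ and an isometric embedding of vector bundles over $BG$,*
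$$EG\times_G\mathbb C^q\ \hookrightarrow\ \mathcal P\times_KU .$$

*Proof.* **Choice of representation.** Let $X$ be a complex as in (T3), and let $\ell=\dim X$. Let $Q\le G$ have prime-power order. By (T1), the restriction of $\mathcal P$ to $BQ$ comes from a homomorphism $\rho_Q:Q\to K$. It is injective, since otherwise the classifying map would be null-homotopic on a subgroup of prime order.

By the Peter–Weyl theorem, each irreducible representation of a closed subgroup of $K$ occurs in the restriction of some representation of $K$. So we can choose $U$ such that, for every such $Q$, each irreducible representation of $Q$ occurs at least $q+\ell+1$ times in $\rho_Q^*U$.

Let $Y$ be the Stiefel manifold of linear isometries $\mathbb C^q\to U$. The embedding we seek is a section of a fiber bundle $\mathcal Y\to BG$ with fiber $Y$. Over $BQ$ this bundle is $EQ\times_QY$, where $g\in Q$ acts by $y\mapsto\rho_Q(g)\,y\,g^{-1}$. This is a smooth action on a compact manifold, so $Y$ is a finite $Q$-CW complex. By Schur's lemma, $Y^Q$ is a product of manifolds of orthonormal $a$-frames in $\mathbb C^b$, with $a\le q$ and $b\ge q+\ell+1$. Each factor is $2(b-a)$-connected. So $Y$ and all the spaces $Y^Q$ are $(2\ell+2)$-connected.

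**One prime at a time.** Fix a prime $p$ dividing $|G|$. Let $\mathcal Y\to\mathcal Y_p$ be the fiberwise $p$-completion, which is compatible with pullback [Bousfield and Kan, 1972]. On fibers it induces $\pi_iY\to\pi_iY\otimes\mathbb Z_p$, where $\mathbb Z_p$ denotes the $p$-adic integers. We claim that $\mathcal Y_p$ has a section.

The projection $(EG\times X)/G\to BG$ is a homotopy equivalence, so it suffices to construct a section over its source. We use induction on the skeleta of $X$. An orbit of $j$-cells with stabilizer $Q$ contributes a piece $BQ\times D^j$, on which the fibration is pulled back from $BQ$. We must extend a section from $BQ\times\partial D^j$ to this piece, where $j\le\ell$. There are two cases.

- If $Q$ is a $p$-group, then by (T2) the space of sections over $BQ$ is weakly equivalent to $(Y^Q)^\wedge_p$. This space is nonempty and $\ell$-connected, so the extension exists.
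- Otherwise $|Q|$ is prime to $p$. The obstructions lie in the groups $H^{i+1-j}(Q;\pi_iY\otimes\mathbb Z_p)$. These vanish in positive degree, since $|Q|$ is invertible in $\mathbb Z_p$. In degree zero we have $i=j-1<\ell$, and then $\pi_iY=0$.

This produces a section $s_p$ of $\mathcal Y_p$.

**Combining the primes.** For a finitely generated $\mathbb ZG$-module $\Lambda$ and $i\ge1$, the group $H^i(G;\Lambda)$ is finite and killed by $|G|$. Therefore
$$H^i(G;\Lambda)\ \cong\ \bigoplus_{p\,\mid\,|G|}H^i(G;\Lambda\otimes\mathbb Z_p). \tag{5}$$
Let $\mathcal Y^{(j)}$ and $\mathcal Y_p^{(j)}$ be the fiberwise Postnikov stages. We construct compatible sections $s^{(j)}$ of $\mathcal Y^{(j)}$ whose images in every $\mathcal Y_p^{(j)}$ are homotopic, through sections, to the images of $s_p$. Since $Y$ is simply connected, the case $j=1$ is trivial.

Given $s^{(j-1)}$, the obstruction to lifting it lies in $H^{j+1}(G;\pi_jY)$. Its image at each prime vanishes, because $s_p$ supplies a lift there. By (5), the obstruction is zero, and we choose a lift. After a homotopy, we may assume that the image of $s_p$ in $\mathcal Y_p^{(j)}$ lies over the image of $s^{(j-1)}$. It then differs from the image of our lift by a class in $H^j(G;\pi_jY\otimes\mathbb Z_p)$. By (5) again, we can change our lift by a single class in $H^j(G;\pi_jY)$ so that all these differences vanish. This completes the induction.

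The sections $s^{(j)}$ define a section of $\varprojlim\mathcal Y^{(j)}$. The map from $\mathcal Y$ to this limit is a fiberwise weak equivalence, so $\mathcal Y$ has a section. ∎

*Proof of Theorem 1(a).* Let $\widetilde{\mathcal D}_n=\{(A,c):A\in\mathcal D_n,\ c\text{ fits }A\}$. The group $S_n$ acts freely on $\mathcal D_n$. So, by Lemma 1, the map $\widetilde{\mathcal D}_n/S_n\to\mathcal D_n/S_n$ is a principal $G$-bundle. Its classifying map gives an $S_n$-invariant map $\chi:\mathcal D_n\to BG$. We take $F=\chi^*\mathcal P$, with $S_n$ acting through $\mathcal D_n$.

The fiber of $EG\times_G\mathbb C^q$ at $\chi(A)$ is identified with the space spanned by the communities of $A$. A node $i$ determines two vectors in this fiber: the basis vector $\mathbf e_{c(i)}$, and $W\mathbf e_{c(i)}$. They do not depend on the choice of fitting labeling, because $W$ commutes with $G$. They are continuous in $A$, and they are unchanged when $(A,i)$ is replaced by $(\pi A,\pi(i))$.

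Apply the embedding of Proposition 4 to these two vectors, and express the results in a frame $\varphi$. This gives $u_i(\varphi),v_i(\varphi)\in U$. Then $z_i=(u_i,v_i)$ is a $K$-equivariant encoder, and
$$\operatorname{Re}\langle u_i,v_j\rangle=W_{c(i)c(j)}=T(A)_{ij}.$$
Its real dimension is $4\dim_{\mathbb C}U$, which does not depend on $n$. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

By (T1), an injective homomorphism $G\to K$ always induces a homotopy embedding. Conversely, every map $BG\to BK$ comes from a homomorphism when $K$ is finite, by covering space theory. The same holds when $|G|$ is a prime power, by (T1). If the map is a homotopy embedding, then the kernel of this homomorphism contains no subgroup of prime order, so it is trivial. Theorem 1 now gives the criterion and the first two statements.

Suppose that the nonzero eigenvalues of $W$ are simple. Each $g\in G$ commutes with $W$, so it multiplies each corresponding eigenvector by a sign. If all these signs are positive, then $gW=W$, and $g=1$ because the rows of $W$ are distinct. So $G$ embeds in a sign group. This gives the third statement. ∎

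### D.2 Proof of Corollary 2

Suppose that there is a homotopy embedding. The affine group of the field $\mathbb F_{q'}$ is a subgroup of $S_q$. Let $Q$ be its subgroup of translations, and let $\rho_Q:Q\to K$ be the injective homomorphism given by (T1). Inner automorphisms of $G$ induce self-maps of $BG$ that are homotopic to the identity. By (T1), the conjugacy class of $\rho_Q$ is therefore invariant under multiplication by $\mathbb F_{q'}^\times$.

Some factor $\mathrm O(\mu_l)$ receives a nontrivial representation of $Q$, whose complexification contains a nontrivial character. The group $\mathbb F_{q'}^\times$ permutes the $q'-1$ nontrivial characters transitively, so all of them occur. Hence $\mu_l\ge q'-1$, and Theorem 1(b) gives the first statement. The second follows from Theorem 1(a), since $S_q$ embeds in $\mathrm O(q-1)$.

For the third, we use Theorem 1.1 of Avvakumov and Kudrya [2021]. It states that, if $q$ is neither a prime power nor twice a prime power, then every compact Hausdorff free $S_q$-space has an equivariant map to $\mathbb R^q\setminus\mathbb R\mathbf 1$. Apply this to $\widetilde{\mathcal D}_n/S_n$, subtract the mean, and normalize. We obtain a unit vector $w\perp\mathbf 1$ in the real span of the communities of $A$. It depends continuously and equivariantly on $A$.

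Let a frame be an orthonormal basis $w_1,\dots,w_{q-2}$ of $\{\mathbf 1,w\}^\perp$, and put
$$z_i=\big(w(c(i)),\,w_1(c(i)),\,\dots,\,w_{q-2}(c(i))\big).$$
This encoder is $\mathrm O(q-2)$-equivariant, and $\langle z_i,z_j\rangle=\mathbf 1[c(i)=c(j)]-1/q$ determines $T(A)_{ij}$. By Theorem 1(b), $S_q$ must then have a homotopy embedding in $\mathrm O(q-2)$. By (T1), it remains a homotopy embedding after composition with an inclusion $\mathrm O(q-2)\le K$. Theorem 1(a) completes the proof. ∎
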